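\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Sig}{\Sigma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Sharp Sample Complexity for Learning a Random\\ Linear Symmetry of Gaussian Data}
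\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a covariance matrix has distinct eigenvalues, an orthogonal symmetry of the distribution fixes some principal axes and negates the rest. Hagemeyer proposed telling the two kinds apart using the mean. We determine how many samples any method needs to recover the symmetry in operator norm, for Gaussian data in $\R^d$ with uniformly random axes and Hagemeyer's prior on the mean. For every spectrum with distinct eigenvalues and every sample size, we find the optimal failure probability up to absolute constants. When no single eigenvalue gap dominates, we find its exact asymptotics. A thresholding rule with no tuning parameter attains both. Reaching a small constant failure probability takes at least order $d^3\log d$ samples for every spectrum, and exactly order $d^4\log d$ for evenly spaced or power-law spectra, whereas order $d^2\log d$ suffices if the covariance is known. For eigenvalues drawn independently and uniformly from $[1,2]$, ranking the axes by their normalized means needs order $d^6$ samples, while our rule needs at most order $d^4\log^3 d$. For $d\ge 9$, the optimal rates also hold in the worst case over a class of sub-Gaussian distributions which have no other non-trivial orthogonal symmetry.
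\end{abstract}

\section{Introduction}
A symmetry of a distribution turns every observation into a second, equally likely one. A mirrored photograph is the familiar example. Usually a person supplies the symmetry, but one can hope to extract it from unlabeled data. Whether this is practical depends on how much data the extraction takes.

Hagemeyer \cite{Hag22} gave a direct method. If the covariance has distinct eigenvalues, an orthogonal symmetry acts on each principal axis by a sign, and the mean has no component along a negated axis. So one diagonalizes the sample covariance and negates the axes along which the sample mean is small. He proved consistency, using an error bound whose dependence on the dimension he suspected was not sharp. In his experiments, the chance of getting every sign right fell quickly with the dimension, even with $50{,}000$ samples. This leaves open how much of the difficulty belongs to the method and how much to the problem.

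The closest other work falls into four groups:
\begin{enumerate}
\item Inference in fixed dimension. Cholaquidis et al.\ \cite{CCFH26} test for reflection symmetry through estimated principal subspaces, and account for the effect of the estimation on the null limit. The subspace fixed by our symmetry is also the envelope of the mean in the sense of \cite{CLC10}, whose dimension can be selected consistently \cite{ZM18}.
\item Estimating a given linear functional of one eigenvector. Koltchinskii, L\"offler and Nickl \cite{KLN20} obtain efficient estimators, and Li, Cai, Poor and Chen \cite{LCPC25} treat small gaps in spiked models, with bounds that match up to logarithms in a range of cases.
\item Deciding which coordinates of a Gaussian mean are zero when the basis is known, as in \cite{BNST18}.
\item Finding a symmetry inside a known group action, as in \cite{STJJ26, SX26}.
\end{enumerate}
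Our problem asks for $d$ correct decisions at once in an unknown basis. We know of no earlier determination of its sample complexity as $d$ grows.

We work with the prior that \cite[Section 5.1.1]{Hag22} uses for model selection, together with random axes and Gaussian noise. Theorem \ref{main} shows that for eigenvalues $\la_1>\dots>\la_d>0$, the smallest possible failure probability with $N$ samples is, up to absolute constants,
\[
\min\Big\{1,\ \sum_{k=1}^d \frac{\rho_k}{\sqrt N}\sqrt{\log\Big(e+\frac{N}{\rho_k^2}\Big)}\Big\},
\qquad \text{where}\quad \rho_k^2=\sum_{j\ne k}\Big(\frac{\la_k+\la_j}{\la_k-\la_j}\Big)^2 .
\]
Theorem \ref{exact} gives exact asymptotics when $\max_k\rho_k=o(\sum_k\rho_k)$. For example, if $\la_k=k^{-\alpha}$ and $N\sim t\,d^4\log d$, the best success probability tends to $\exp(-\kappa/(2\alpha\sqrt{\pi t}))$ for an explicit constant $\kappa$.

The exponent $4$ has a short explanation. With evenly spaced eigenvalues, each sample axis picks up about $d/\sqrt N$ of its neighbors' means, while the smallest non-zero coordinate of the mean is about $1/d$. For comparison, the error bound of \cite[Theorem 1]{Hag22} has order $d^3/\sqrt N$ for such a spectrum, and falls below $1/d$ only when $N$ has order $d^8$.

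The main new ingredient is a flow on the parameters. It rotates one fixed axis until it becomes a negated axis, changes the law of the data as little as possible, and distorts the prior on the other parameters by only a bounded factor.

\section{Basic Definitions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants which may change from line to line. Fix $d\ge2$ and a diagonal matrix $\La$ with entries $\la_1>\dots>\la_d>0$.

\begin{defn}
Let $V=(v_1,\dots,v_d)$ be a Haar orthogonal matrix, let $b_1,\dots,b_d$ be uniform on $\{0,1\}$, and let $g_1,\dots,g_d$ be standard normal, all independent. Put
\[
m_k=b_kg_k,\qquad D=\operatorname{diag}(2b_k-1),\qquad A=VDV^T .
\]
The \textbf{sample} is $x_i=V\La^{1/2}(m+z_i)$ for $i=1,\dots,N$. Unless stated otherwise, the $z_i$ are independent $\cN(0,I)$ vectors, independent of $(V,b,g)$.
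\end{defn}

Thus each axis is \textbf{fixed} ($b_k=1$) or \textbf{unfixed} ($b_k=0$) with equal probability, and the mean along a fixed axis has law $\cN(0,\la_k)$. The matrix $A$ is the symmetry negating all unfixed axes. A Gaussian is also preserved by negating only some of them. Subsection \ref{unique} removes these extra symmetries.

\begin{defn}
An \textbf{estimator} is any matrix-valued function $\hat A$ of the sample. It may be randomized and may depend on $\La$. It \textbf{succeeds} if $\|\hat A-A\|<1/2$, and \textbf{fails} otherwise. We write $\Err(N)$ for the infimum of the failure probability over all estimators.
\end{defn}

Since an estimator may discard data, $\Err(N)$ is non-increasing. For $j\ne k$ put
\[
w_{kj}=\frac{\la_j}{\la_k-\la_j},\qquad
a_{kj}=\frac{\la_k+\la_j}{|\la_k-\la_j|}=\coth\Big(\frac12\Big|\log\frac{\la_k}{\la_j}\Big|\Big),
\]
and put $w_{kk}=a_{kk}=0$. For each axis define
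\[
s_k^2=1+\sum_j w_{kj}^2m_j^2,\quad \rho_k^2=\sum_j a_{kj}^2,\quad
\ell_k=\log\Big(e+\frac N{\rho_k^2}\Big),\quad \tau_k=\sqrt{\frac{\ell_k}N},\quad p_k=\rho_k\tau_k .
\]
We will see that $s_k/\sqrt N$ is the standard error for $m_k$, and that $\tau_ks_k$ is the level below which $m_k$ is mistaken for zero. Note that $s_k$ does not involve $m_k$. Finally, let $\rho_{\max}=\max_k\rho_k$ and
\[
\Gamma=\sum_k\rho_k,\qquad \ep=\frac{\Gamma}{\sqrt N},\qquad \Psi=\sum_kp_k,\qquad \Phi=\frac1{\sqrt{2\pi}}\sum_k\tau_k\,\E s_k .
\]
We will often use $|w_{kj}|\le a_{kj}$, $\rho_k\ge\sqrt{d-1}$, $\E s_k^2\le\frac32\rho_k^2$ and $\ep\le\Psi$. Also $p_k=\psi(\rho_k/\sqrt N)$, where $\psi(x)=x\sqrt{\log(e+x^{-2})}$ is increasing and $\psi(x)/x$ is decreasing.

\begin{lemma}\label{regular}
Call $k$ \textbf{regular} if $\Prob(s_k\ge\rho_k/8)\ge1/24$. The regular indices contribute at least a quarter of $\Psi$, and one of them has $\rho_k\ge\rho_{\max}/3$. In particular $c\Psi\le\Phi\le\Psi$.
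\end{lemma}
\begin{proof}
Let $\sigma_k^2=1+\sum_jw_{kj}^2$. Since $\E s_k^2\ge\sigma_k^2/2$ and $\E s_k^4\le\frac32\sigma_k^4$, the Paley--Zygmund inequality gives $\Prob(s_k\ge\sigma_k/2)\ge1/24$. So $k$ is regular whenever $\rho_k\le4\sigma_k$.

From $a_{kj}=|1+2w_{kj}|$ for $j\neq k$ we get $\rho_k\le2\sigma_k+\sqrt d$. Since $|w_{kj}|>1$ for $j<k$, we have $\sigma_k^2\ge k$, so every $k\ge d/2$ is regular. If $k$ is not regular, then $\rho_k<2\sqrt d\le3\rho_j$, and hence $p_k\le3p_j$, for every $j$. The claims follow.
\end{proof}

\section{Hardness in the Average Case}
We begin with the limits that apply to every estimator. For $\theta\in[1/2,1]$, consider the events
\[
\cB_k(\theta)=\{0<|m_k|\le\theta\tau_ks_k\},\qquad
\cA_k(\theta)=\cB_k(\theta)\cap\Big\{\sum_ja_{kj}^2m_j^2\le\ell_k^2\rho_k^2\Big\}.
\]
On $\cB_k$, the axis $v_k$ is fixed but its mean is small. The extra condition in $\cA_k$ fails with probability at most $\ell_k^{-2}$. Integrating over $m_k$ first and using Cauchy--Schwarz, we get
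\begin{equation}\label{trunc}
\Prob(\cB_k)\le Cp_k,\qquad \Prob(\cB_k\setminus\cA_k)\le Cp_k/\ell_k .
\end{equation}

\subsection{Turning a Fixed Axis into an Unfixed Axis}
Setting $m_k$ to zero directly would move the distribution by $|m_k|$ in the Fisher metric. By rotating the axes at the same time, we can reduce this to $|m_k|/s_k$. First we record how Fisher length controls a likelihood ratio, with no dependence on $d$.

\begin{lemma}\label{path}
Let $P_u=\cN(\mu_u,\Sig_u)$, $u\in[0,1]$, be a smooth path whose \textbf{speed}
\[
\Big(|\Sig_u^{-1/2}\dot\mu_u|^2+\tfrac12\|\Sig_u^{-1/2}\dot\Sig_u\Sig_u^{-1/2}\|_F^2\Big)^{1/2}
\]
is at most $\tau\le1$. Under $P_0$, the variable $\log(dP_0/dP_1)$ has mean at most $(1+C\tau)\tau^2/2$ and variance at most $C\tau^2$.
\end{lemma}
\begin{proof}
By affine invariance take $P_1=\cN(0,I)$. From $-2\tau\Sig_u\preceq\dot\Sig_u\preceq2\tau\Sig_u$ we get $e^{-2\tau}I\preceq\Sig_u\preceq e^{2\tau}I$. Integrating along the path then gives $|\mu_0|^2+\frac12\|\Sig_0-I\|_F^2\le e^{4\tau}\tau^2$. The mean and variance are
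\[
\tfrac12|\mu_0|^2+\tfrac12\tr(\Sig_0-I-\log\Sig_0)\qquad\text{and}\qquad \mu_0^T\Sig_0\mu_0+\tfrac12\|\Sig_0-I\|_F^2 .
\]
Now use $x-1-\log x\le(1+C\tau)(x-1)^2/2$ on $[e^{-2\tau},e^{2\tau}]$.
\end{proof}

Write $\omega=(V,m)$ for the parameter. It determines $b$ almost surely.

\begin{lemma}\label{flow}
Suppose $\ell_kp_k\le1/4$. There is a measurable map $\omega\mapsto\omega'=(V',m')$, defined on $\cA_k(\theta)$, such that:
\begin{enumerate}
\item The support of $m'$ is that of $m$ with $k$ removed, and $\|V'-V\|\le p_k/2$.
\item The Gaussians given by $\omega$ and $\omega'$ are joined by a path of speed at most $\theta\tau_k$.
\item For every measurable $f\ge0$, we have $\E[\one_{\cA_k}f(\omega')]\le C\ell_kp_k\,\E[\one_{\{b_k=0\}}f(\omega)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t$ be the initial value of $m_k$. For $j\ne k$ write $w_j=w_{kj}$ and $\gamma_j=\la_j\la_k/(\la_k-\la_j)^2$. Then
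\[
0<\gamma_j\le a_{kj}^2/4,\qquad \gamma_j=w_j^2\la_k/\la_j,\qquad w_j^2-\gamma_j=-w_j .
\]
For $u\in[0,1]$, with $s=s_k(m(u))$, solve
\[
m_k(u)=(1-u)t,\qquad \dot m_j=\frac{t\,m_k\,\gamma_jm_j}{s^2}\quad(j\ne k),\qquad \dot V=VX .
\]
Here $X$ is skew-symmetric with $X_{kj}=-X_{jk}=\sqrt{\la_k/\la_j}\;t\,w_j^2m_j/s^2$ for $j\ne k$, and all its other entries are zero. The equations for $m$ are smooth with linear growth, and the one for $V$ is linear, so the solution exists. Let $\omega'$ be its endpoint.

Each $m_j$ with $j\ne k$ keeps its sign, and $|m_j|$ does not decrease. So $s$ does not decrease, and $|t|/s\le\theta\tau_k$ along the whole path. Moreover
\[
\|X\|^2=\frac{t^2}{s^4}\sum_{j\ne k}\gamma_jw_j^2m_j^2\le\frac{p_k^2}4,
\]
which proves the first claim.

For the second, put $W=V\La^{1/2}$ and $Y=\La^{-1/2}X\La^{1/2}$. The mean is $\mu=Wm$ and the covariance is $\Sig=WW^T$, so
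\[
W^{-1}\dot\mu=Ym+\dot m,\qquad W^{-1}\dot\Sig W^{-T}=Y+Y^T .
\]
We have $Y_{kj}=tw_j^2m_j/s^2$ and $Y_{jk}=-t\gamma_jm_j/s^2$. Therefore $Ym+\dot m=-(t/s^2)e_k$ and $(Y+Y^T)_{kj}=-tw_jm_j/s^2$. The squared speed is $t^2/s^4+t^2(s^2-1)/s^4=t^2/s^2$, as required.

For the third, note that $V'=VR$ for an orthogonal matrix $R$ depending only on $m$. So $V'$ is Haar distributed given $m$. Now condition on $S=\{j\ne k:b_j=1\}$ and on $t$. The map $m_S\mapsto m'_S$ is the flow $\phi$, run for time $t^2/2$, of the vector field $F_j=\gamma_jm_j/s^2$ on $\R^S$. In particular it is a diffeomorphism.

Starting from $\cA_k$, the integral of $s^{-2}$ over this time is at most $\tau_k^2/2$. So each $m_j^2$ grows by a factor of at most $e^{p_k^2/4}\le2$. Let $\varphi$ be the standard normal density on $\R^S$. By Liouville's formula, the logarithm of $(\varphi\circ\phi)\det\nabla\phi$ changes at the rate
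\[
\operatorname{div}F-\langle m_S,F\rangle
=\sum_{j\in S}\Big(\frac{\gamma_j}{s^2}-\frac{2\gamma_jw_j^2m_j^2}{s^4}-\frac{\gamma_jm_j^2}{s^2}\Big)
\ge-\frac{\rho_k^2}{2s^2}-\frac{\ell_k^2\rho_k^2}{2s^2}.
\]
Its total change is at least $-\ell_k^2p_k^2/2\ge-1$. Hence $\varphi\le e\,(\varphi\circ\phi)\det\nabla\phi$ at every starting point in $\cA_k$. Change variables from $m_S$ to $m_S'$, and then integrate over $t$, which satisfies $|t|\le\tau_ks_k\le2\ell_kp_k$ on $\cA_k$. Since $\Prob(b_k=1)=\Prob(b_k=0)$, the third claim follows.
\end{proof}

An estimator which succeeds at $\omega$ must tend to make one specific mistake at $\omega'$. The mistakes for different $k$ exclude one another, so their probabilities can be added. Deducing failure of exact recovery from many local ambiguities is a familiar strategy \cite{ABH16}, and Haar priors were used for lower bounds on principal components in \cite{Wah22}.

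\begin{prop}\label{lower}
For each $\theta\in[1/2,1)$ there is a number $K$, depending only on $\theta$, such that
\[
\Err(N)\ge\theta\,\Prob\Big(\bigcup_k\cA_k(\theta)\Big)\qquad\text{whenever } N\ge K\rho_{\max}^2 .
\]
\end{prop}
\begin{proof}
Choose $\nu>0$ with $(1-\nu)/(1+\nu)\ge\theta$. The quantities $1/\ell_k$, $\ell_kp_k$ and $e^{\theta\ell_k/2}\ell_kp_k$ are functions of $\rho_k/\sqrt N$ which tend to zero with it. So they are as small as we like for large $K$.

For $\omega\in\cA_k$, let $\cL_k$ be the event that the log-likelihood ratio of the sample, for $\omega$ against $\omega'$, is at most $\theta\ell_k/2$. By Lemmas \ref{path} and \ref{flow}, and since $\tau_k\ell_k\le1$, this log-ratio has mean at most $\theta^2\ell_k/2+C$ and variance at most $C\ell_k$ under $\omega$. For large $K$, Chebyshev's inequality gives $\Prob_\omega(\cL_k)\ge1-\nu$. Applying this to the first $k$ for which $\cA_k$ holds,
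\begin{equation}\label{first}
\Prob\Big(\bigcup_k(\cA_k\cap\cL_k)\Big)\ge(1-\nu)\,\Prob\Big(\bigcup_k\cA_k\Big).
\end{equation}

Fix an estimator and let $\cF_k=\{\|\hat A-A-2v_kv_k^T\|<3/4\}$. The matrices $0,2v_1v_1^T,\dots,2v_dv_d^T$ are at mutual distance $2$. So the $\cF_k$ are disjoint, and each implies failure. By the first part of Lemma \ref{flow}, the matrix $A(\omega')+2v_k'v_k'^T=V'DV'^T$ is within $p_k\le1/4$ of $A(\omega)$. Hence
\[
\Prob_\omega(\cL_k\cap\text{success})\le e^{\theta\ell_k/2}\,\Prob_{\omega'}\big(\|\hat A-A(\omega)\|<1/2\big)\le e^{\theta\ell_k/2}\,\Prob_{\omega'}(\cF_k).
\]
The third part of the lemma, with $f(\omega)=\Prob_\omega(\cF_k)$, now gives
\[
\Prob(\cA_k\cap\cL_k\cap\text{success})\le Ce^{\theta\ell_k/2}\ell_kp_k\,\Prob(\cF_k)\le\nu\,\Prob(\cF_k).
\]
Summing over $k$, the left side of (\ref{first}) is at most $(1+\nu)\Prob(\text{failure})$.
\end{proof}

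\subsection{Counting Ambiguous Axes}
It remains to find how often one of these events occurs. A second moment calculation gives the order of magnitude.

\begin{coro}\label{lowerorder}
For every spectrum and every $N$, we have $\Err(N)\ge c\min\{1,\Psi\}$.
\end{coro}
\begin{proof}
Take $\theta=1/2$, and first suppose $N\ge K\rho_{\max}^2$ for a large absolute constant $K$. Regular indices have $\Prob(\cB_k)\ge cp_k$. So Lemma \ref{regular} and (\ref{trunc}) give $c\Psi\le\sum_k\Prob(\cA_k)\le C\Psi$.

For $j\ne k$, let $\tilde s_k$ and $\tilde s_j$ be the values of $s_k$ and $s_j$ when $m_j$ and $m_k$ are set to zero. On $\cA_k\cap\cA_j$ we have $|m_j|,|m_k|\le1$. Therefore $|m_k|\le\tau_k(\tilde s_k+\rho_k)$, and likewise for $j$. Integrating over these two coordinates first gives $\Prob(\cA_k\cap\cA_j)\le Cp_kp_j$. By the second moment method, $\Prob(\bigcup_k\cA_k)\ge c\Psi^2/(\Psi+\Psi^2)$, and Proposition \ref{lower} applies.

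For smaller $N$, compare with $N_0=\lceil K\rho_{\max}^2\rceil$, at which $\Psi\ge(K+1)^{-1/2}$.
\end{proof}

For the exact constant we need a Poisson approximation. The events are dependent, since each $s_k$ involves all the other coordinates.

\begin{lemma}\label{poisson}
Along any sequence of spectra and sample sizes with $\max_kp_k\to0$ and $\Psi$ bounded, we have $\Prob(\bigcup_k\cB_k(\theta))=1-e^{-\theta\Phi}+o(1)$.
\end{lemma}
\begin{proof}
Let $h=\sqrt{\max_kp_k}$ and $m^0_j=m_j\one_{\{|m_j|>h\}}$. Put $t_k=\min\{h,\theta\tau_ks_k(m^0)\}$. Since $0\le s_k-s_k(m^0)\le h\rho_k$,
\[
\E|t_k-\theta\tau_ks_k|\le hp_k+\E(\tau_ks_k)^2/h\le3hp_k .
\]
Neither $t_k$ nor $s_k$ involves $m_k$. So replacing each $\cB_k$ by $\{0<|m_k|\le t_k\}$ changes the probability of the union by $O(h\Psi)$. Given $m^0$, the new events are independent, with probabilities
\[
P_k=(1+O(h))\sqrt{2/\pi}\;t_k\one_{\{m_k^0=0\}}\le Ch .
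\]
The sum $\sum_kP_k$ is within $O(h\Psi)$ in $L^1$ of $\theta\sqrt{2/\pi}\,Z$, where $Z=\sum_k(1-b_k)\tau_ks_k$. Since $\sqrt{2/\pi}\,\E Z=\Phi$, it suffices to show that $Z-\E Z\to0$ in probability.

Fix $\zeta\in(0,1)$, and form $Z_\zeta$ by replacing each $s_k$ with $(s_k^2+\zeta^2\rho_k^2)^{1/2}$. Then $|Z_\zeta-Z|\le\zeta\Psi$. Replacing $m_j$ by an independent copy $\tilde m_j$ changes $Z_\zeta$ by at most
\[
\tau_j(s_j+\rho_j)+\frac{\pi_j}{2\zeta}|m_j^2-\tilde m_j^2|,\qquad\text{where}\quad \pi_j=\sum_{k\ne j}p_k\frac{a_{kj}^2}{\rho_k^2}.
\]
We have $\sum_j\pi_j=\Psi$. The numbers $a_{ki}$ decrease as $i$ moves away from $k$ on either side, so $\rho_k^2\ge|k-j|a_{kj}^2$. By Cauchy--Schwarz, $\pi_j\le\sum_{k\ne j}p_k/|k-j|\le Ch\sqrt\Psi$. The Efron--Stein inequality gives
\[
\operatorname{Var}Z_\zeta\le Ch^2\Psi+C\zeta^{-2}h\Psi^{3/2}\to0 .
\]
Finally let $\zeta\to0$.
\end{proof}

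\section{Symmetries in Samples}
We now construct an estimator which meets these bounds. Let $\hat\mu$ be the sample mean and $\hat\Sig$ the unbiased sample covariance, with decreasing eigenvalues $\hat\la_k$ and orthonormal eigenvectors $\hat V=(\hat v_1,\dots,\hat v_d)$. As in \cite{Hag22}, the basic statistics are the normalized means
\[
y_k=\langle\hat\mu,\hat v_k\rangle\big/\sqrt{\hat\la_k}.
\]
A hat on $w,a,s,\rho,\tau$ or $\ep$ means that $(\hat\la,y)$ is substituted for $(\la,m)$. If the $\hat\la_k$ are not distinct and positive, all rules based on $y$ return $I$.

\subsection{Theoretical Bounds}
The expansion of $y_k$ does not need Gaussian noise. The following is enough, and whenever we use it the constants may depend on $L$.

\begin{assm}\label{subg}
Given $(V,b,g)$, the $z_i$ are independent with a common law that depends only on $b$. This law has mean $0$ and covariance $I$, and $\Prob(|\langle z,v\rangle|>t)\le2e^{-t^2/L^2}$ for all unit vectors $v$ and all $t>0$.
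\end{assm}

Let $\bar z$ and $I+E$ be the sample mean and sample covariance of the $z_i$. The classical first-order expansion of eigenvectors \cite{And63} suggests that the error in $y_k$ is about
\[
\xi_k=\bar z_k+\sum_jw_{kj}m_jE_{jk}.
\]
We need this for all $k$ together, even when $\|\hat\Sig-\Sig\|$ exceeds some of the gaps. The weighted norm and the contraction step below are adapted from Wahl \cite[Lemmas 2 and 5]{Wah19}.

Put $r_k=\rho_k+\sum_ja_{kj}$. The vector $(r_k)_k$ is the sum of $(\rho_k)_k$ and the columns of the symmetric matrix $(a_{kj})$. By the triangle inequality,
\begin{equation}\label{rsum}
\sum_kr_k^2\le4\Gamma^2 .
\end{equation}

\begin{lemma}\label{expand}
Let Assumption \ref{subg} hold and let $\ep\le1$. Then $\E\xi_k^2\le C\rho_k^2/N$. There is a function $\Delta\geq 0$ of the $z_i$, with $\E\Delta^2\le C\ep^2$, such that the following hold on $G=\{\Delta\le1/4\}$, for a suitable choice of signs of the $\hat v_k$:
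\begin{enumerate}
\item $\|\hat V-V\|\le C\Delta$, and the ratios $\hat w_{kj}/w_{kj}$ and $\hat a_{kj}/a_{kj}$ are $1+O(\Delta)$ for $j\neq k$.
\item $y_k=\beta_km_k+\xi_k+R_k$, where $0\le\beta_k\le2$ and $|\beta_k-1|\le C\Delta$. The term $R_k$ is a function of the $z_i$ and of $(m_j)_{j\ne k}$.
\end{enumerate}
Moreover, $\E[R_k^2\one_G]\le C\rho_k^2r_k^2/N^2$ and $\E[|y-m|^2\one_G]\le C\ep^2$.
\end{lemma}
\begin{proof}
Work in coordinates where $V=I$, so that $\hat\Sig=\La^{1/2}(I+E)\La^{1/2}$. Every entry of $E$ and of $\bar z$ has $L^4$ norm at most $C/\sqrt N$. So for deterministic diagonal matrices $P$ and $Q$, Minkowski's inequality gives
\begin{equation}\label{moment}
\big(\E\|PEQ\|_F^4\big)^{1/4}\le C\|P\|_F\|Q\|_F/\sqrt N .
\end{equation}
Also, if a vector $x$ depends only on the $z_i$, then integrating over $g$ gives
\begin{equation}\label{prior}
\E\langle x,m\rangle^2\le\E|x|^2 .
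\end{equation}
These imply the bound on $\E\xi_k^2$.

For each $k$, let $M=M_k$ be diagonal with $M_{kk}=\rho_k$ and $M_{jj}=a_{kj}$ otherwise. Put $\delta_k=\|M^{1/2}EM^{1/2}\|_F$ and $\Delta^2=\sum_k\delta_k^2$. Since $\tr M=r_k$, the $L^4$ norm of $\delta_k$ is at most $Cr_k/\sqrt N$. Hence $\E\Delta^2\le C\ep^2$ by (\ref{rsum}). From now on we work on $G$.

We have $\La(I-\delta_kM^{-1})\preceq\hat\Sig\preceq\La(I+\delta_kM^{-1})$. Since $\la_j/a_{kj}+\la_k/\rho_k\le|\la_k-\la_j|$, the $k$th entry of each of these diagonal matrices is its $k$th largest. Monotonicity of eigenvalues gives
\[
|\hat\la_k-\la_k|\le\delta_k\la_k/\rho_k\le\delta_k|\la_k-\la_j|\qquad(j\ne k).
\]
This proves the claim about the ratios. It also shows that $\tilde w_j=\la_j/(\hat\la_k-\la_j)$ satisfies $\tilde w_j=(1+O(\delta_k))w_{kj}$ and $|\tilde w_j|\le2a_{kj}$.

Let $u=\La^{1/2}\hat v_k/\hat\la_k^{1/2}$. Write $u=\beta_ke_k+x$ with $x\perp e_k$, choosing the sign so that $\beta_k\ge0$. Then $\beta_k\le(\la_k/\hat\la_k)^{1/2}\le2$. The eigenvector equation is $\La(I+E)u=\hat\la_ku$, so $x_j=\tilde w_j(Eu)_j$ for $j\ne k$. Therefore
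\[
|M^{-1/2}x|\le2|M^{1/2}Eu|\le4|M^{1/2}Ee_k|+2\delta_k|M^{-1/2}x| .
\]
It follows that $|M^{-1/2}x|\le8|M^{1/2}Ee_k|$, and so
\begin{equation}\label{second}
|MEx|\le8\,\|MEM^{1/2}\|_F\,|M^{1/2}Ee_k| .
\end{equation}
Since $\|M\|=\rho_k$ and $\sqrt{\rho_k}\,|M^{1/2}Ee_k|\le\delta_k$, we get $|MEe_k|\le\delta_k$ and $|MEx|\le8\delta_k^2$. Thus $|MEu|\le C\delta_k$ and $|x|\le C\delta_k$.

For $j\ne k$, the $j$th entry of $\hat v_k$ is $(\hat\la_k\la_j)^{1/2}(Eu)_j/(\hat\la_k-\la_j)$, which has size at most $Ca_{kj}|(Eu)_j|$. As $\hat v_k$ is a unit vector with non-negative $k$th entry, $|\hat v_k-e_k|\le C\delta_k$. Hence $|\beta_k-1|\le C\delta_k$, and summing over $k$ gives $\|\hat V-I\|_F\le C\Delta$.

Finally, $y_k=\langle u,m+\bar z\rangle$. So the expansion holds with $R_k=\langle x',m\rangle+\langle u-e_k,\bar z\rangle$, where $x'_k=0$ and
\[
x'_j=(\beta_k\tilde w_j-w_{kj})E_{jk}+\tilde w_j(Ex)_j\qquad(j\ne k).
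\]
We have $|x'|\le C\delta_k|MEe_k|+2|MEx|$. By (\ref{moment}), (\ref{second}) and $\|M\|_F=\sqrt2\rho_k$, this has $L^2$ norm at most $C\rho_kr_k/N$ on $G$. The same bound holds for $\delta_k|\bar z|$, because $\sqrt d\le2\rho_k$. With (\ref{prior}), this bounds $R_k$. Each term of $y_k-m_k=(\beta_k-1)m_k+\xi_k+R_k$ now has second moment at most $Cr_k^2/N$ on $G$, and (\ref{rsum}) finishes the proof.
\end{proof}

\subsection{Covariance-Adjusted Selection}
The idea of discounting an axis whose eigenvalue has close neighbors is due to Hagemeyer \cite[Section 5.4]{Hag22}, who tested a different adjustment empirically. We use the estimated standard error, and give each axis its own cut-off.

\begin{defn}
For $\eta>0$, let $\hat A_\eta=\hat V\hat D\hat V^T$, where $\hat D$ is diagonal with $\hat D_{kk}=1$ if
\begin{equation}\label{rule}
|y_k|>\big((1+\eta)\hat s_k+\eta\hat\rho_k\big)\hat\tau_k
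\end{equation}
and $\hat D_{kk}=-1$ otherwise. Let $\hat A^*$ be this rule with $\eta=\sqrt{\hat\ep}$.
\end{defn}

The rule $\hat A^*$ does not use $\La$. It needs $O(d^2)$ operations to choose the signs once $\hat\Sig$ has been diagonalized.

\begin{prop}\label{upper}
Let $\ep\le1$.
\begin{enumerate}
\item With Gaussian noise, $\Prob(\hat A^*\text{ fails})\le\Prob\big(\bigcup_k\cB_k(1)\big)+C(\ep+\sqrt\ep\,\Psi)$.
\item Under Assumption \ref{subg}, there are $\eta$ and $C_L$ depending only on $L$ such that $\Prob(\hat A_\eta\text{ fails})\le C_L\Psi$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $N\ge\Gamma^2\ge4$, we have $\tau_k^2\le1/2$.

We start with Gaussian noise. Here $\bar z$ is independent of the Wishart matrix $(N-1)(I+E)$, so
\[
\E[e^{t\xi_k}\mid m]=e^{t^2/(2N)}\Big(1-\frac{t^2(s_k^2-1)}{(N-1)^2}\Big)^{-(N-1)/2}.
\]
Take $t=(N-1)\tau_k/s_k$ and use $-\log(1-x)\le x+x^2$ on $[0,1/2]$. Since $N\tau_k^4=\ell_k^2/N\le C$, Chernoff's bound gives
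\[
\Prob(|\xi_k|>\tau_ks_k)\le2e^{-(N-1)\tau_k^2/2+N\tau_k^4}\le Ce^{-\ell_k/2}\le C\rho_k/\sqrt N .
\]

Put $\eta=\sqrt\ep$. For a small absolute constant $c$, let $\cG$ be the event that
\[
\Delta\le c\eta,\qquad |y-m|\le c\eta,\qquad\text{and for all }k,\quad |R_k|\le\eta p_k/2\ \text{ and }\ |\xi_k|\le\tau_ks_k .
\]
By Lemma \ref{expand}, Chebyshev's inequality and (\ref{rsum}), we have $\Prob(\cG^c)\le C(\ep^2/\eta^2+\ep)\le C\ep$.

On $\cG$, the ratios $\hat\rho_k/\rho_k$, $\hat\tau_k/\tau_k$ and $\hat\ep/\ep$ are $1+O(\Delta)$, and $|\hat s_k-s_k|\le C\Delta s_k+C\rho_k|y-m|$. So the cut-off used by $\hat A^*$ lies between
\[
\tau_ks_k+\eta p_k/2\qquad\text{and}\qquad(1+2\eta)\tau_ks_k+2\eta p_k .
\]
In particular every unfixed axis is negated. Since $\beta_k\ge1-\eta/2$, a fixed axis can be negated only if
\[
|g_k|\le\tau_ks_k+C\eta(\tau_ks_k+p_k)+2|\xi_k| .
\]
The right side is independent of $g_k$. So the probability that this holds while $|g_k|>\tau_ks_k$ is at most $C\eta p_k+C\rho_k/\sqrt N$. If all signs are correct, then $\|\hat A^*-A\|\le2\|\hat V-V\|<1/2$ on $\cG$. Summing over $k$ proves the first claim.

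For the second, let $f=\sum_jw_{kj}m_je_j$. Then $f\perp e_k$, $|f|\le s_k$, and
\[
\xi_k=\bar z_k+\frac N{N-1}\Big(\frac1N\sum_iz_{ik}\langle z_i,f\rangle-\bar z_k\langle\bar z,f\rangle\Big).
\]
Given $(b,g)$, the summands are independent, centered and sub-exponential. Bernstein's inequality and the sub-Gaussian tails of $\bar z$ give $\Prob(|\xi_k|>B\tau_ks_k)\le Ce^{-\ell_k}$ for some $B=B(L)$. Define $\cG$ as before with $1$ in place of $\eta$, and with $B\tau_ks_k$ as the bound on $|\xi_k|$. Again $\Prob(\cG^c)\le C_L\ep$. For $\eta\ge1$, the cut-off (\ref{rule}) is within a constant factor of $\eta(\tau_ks_k+p_k)$ on $\cG$. So for a large enough $\eta=\eta(L)$ every unfixed axis is negated, and a fixed axis is negated only if $|g_k|\le C_L(\tau_ks_k+p_k)$. This has probability at most $C_Lp_k$.
\end{proof}

\subsection{The Optimal Failure Probability}
The upper and lower bounds now match.

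\begin{thm}\label{main}
There are absolute constants $c_0,C_0>0$ such that, with Gaussian noise, for all $d\ge2$, all $\la_1>\dots>\la_d>0$ and all $N\ge1$,
\[
c_0\min\{1,\Psi\}\le\Err(N)\le\Prob(\hat A^*\text{ fails})\le C_0\min\{1,\Psi\}.
\]
\end{thm}
\begin{proof}
The lower bound is Corollary \ref{lowerorder}. The upper bound is trivial if $\Psi>1$. Otherwise $\ep\le\Psi\le1$, and it follows from Proposition \ref{upper} and (\ref{trunc}).
\end{proof}

\begin{thm}\label{exact}
With Gaussian noise, along any sequence of spectra with $\rho_{\max}/\Gamma\to0$ and any sequence of sample sizes, both $\Err(N)$ and $\Prob(\hat A^*\text{ fails})$ equal $1-e^{-\Phi}+o(1)$.
\end{thm}
\begin{proof}
By passing to subsequences, we may assume that $\Psi$ is bounded or tends to infinity.

Suppose it is bounded. Then $\rho_{\max}/\sqrt N\le\Psi\rho_{\max}/\Gamma\to0$. So $\max_kp_k\to0$ and $\min_k\ell_k\to\infty$, and hence $\ep\le\Psi/\sqrt{\min_k\ell_k}\to0$. Proposition \ref{upper} and Lemma \ref{poisson} give the upper bound. Proposition \ref{lower}, (\ref{trunc}) and Lemma \ref{poisson} give $\Err(N)\ge\theta(1-e^{-\theta\Phi})-o(1)$ for each $\theta\in[1/2,1)$. Let $\theta\to1$.

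Suppose $\Psi\to\infty$, so that $\Phi\to\infty$ by Lemma \ref{regular}. As a function of $N$, the quantity $\Psi$ decreases to zero, by a factor of at most $\sqrt2$ at each step. So for any fixed $B>0$ we can eventually find $N'\ge N$ at which $B\le\Psi\le2B$. The first case gives $\Err(N)\ge\Err(N')\ge1-e^{-cB}-o(1)$. Let $B\to\infty$.
\end{proof}

\subsection{Unadjusted Rankings}
Two of the rules in \cite[Section 5.1]{Hag22} use the $y_k$ without any adjustment. The \textbf{CLT rule} negates $\hat v_k$ when $|y_k|\le\sqrt{(N+1)\log(N+1)}/N$. A \textbf{mean ranking rule} negates the $\hat v_k$ with the smallest values of $|y_k|$, and we allow their number to depend on the sample in any way. Both are limited by the worst axis.

\begin{prop}\label{ranking}
With Gaussian noise, there is an absolute constant $c>0$ such that:
\begin{enumerate}
\item If $\log(N+1)\le c\rho_{\max}^2$, the CLT rule fails with probability at least $c$.
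\item If $N\le cd^2\rho_{\max}^2$, every mean ranking rule fails with probability at least $c$.
\end{enumerate}
\end{prop}
\begin{proof}
By Theorem \ref{main} and $\Psi\ge\ep$, we may assume that $\ep$ is below a small absolute constant. Take a regular $k$ with $\rho_k\ge\rho_{\max}/3$. Given $m$, the variable $\xi_k$ has second moment at least $s_k^2/N$ and fourth moment at most $Cs_k^4/N^2$. By Paley--Zygmund, there is an absolute $c_1\in(0,1)$ such that, with $h=c_1\rho_{\max}/\sqrt N\le1$,
\[
\Prob(b_k=0,\ |\xi_k|>4h)\ge c_1 .
\]
By Lemma \ref{expand}, outside an event of probability $C\ep^2$, the event $G$ holds, $|R_k|\le h$ and $\|\hat V-V\|\le1/4$. The last inequality means that any wrong sign causes failure. So with probability at least $c_1/2$, the axis $k$ is unfixed, $|y_k|>3h$, and any wrong sign causes failure. Under the first hypothesis, $3h$ exceeds the CLT cut-off, which proves the first claim.

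Under the second hypothesis, $hd\ge c_1/\sqrt c$ is as large as we like. The set $J=\{j:\rho_j\le2\Gamma/d\}$ has at least $d/2$ elements. Since $\Prob(0<|m_j|\le h)\ge h/5$, some $j\in J$ has $0<|m_j|\le h$ with probability at least $1-e^{-hd/10}$. For $j\in J$, the variable $(\xi_j+R_j)\one_G$ is independent of $m_j$ and has second moment at most $C\ep^2/d^2$. The probability that it exceeds $h$ in size for some $j\in J$ with $0<|m_j|\le h$ is therefore at most $C\ep^2/(hd)$. So with probability at least $c_1/4$, we also have a fixed axis $j$ with $|y_j|\le3h<|y_k|$. Then every cut-off gives a wrong sign.
\end{proof}

Since $\rho_{\max}^2\ge d-1$, the CLT rule needs exponentially many samples for every spectrum, although it is consistent in each fixed dimension.

\section{Examples and Extensions}
\subsection{Particular Spectra}
Let $N^*$ be the least $N$ with $\Err(N)\le c_0/2$, where $c_0$ comes from Theorem \ref{main}. The rule $\hat A^*$ attains all the upper bounds below.

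\begin{coro}\label{spectra}
With Gaussian noise:
\begin{enumerate}
\item Every spectrum has $N^*\ge cd^3\log d$ and $N^*\ge cd^4\log d/\log^2(\la_1/\la_d)$.
\item If $\la_k=2^{-k}$, then $N^*\asymp d^3\log d$. If the $\la_k$ are evenly spaced from $2$ to $1$, then $N^*\asymp d^4\log d$.
\item Fix $\alpha,t>0$. If $\la_k=k^{-\alpha}$, $d\to\infty$ and $N\sim t\,d^4\log d$, then
\[
1-\Err(N)\to\exp\Big(-\frac{\kappa}{2\alpha\sqrt{\pi t}}\Big),\qquad
\kappa=\E\Big(\sum_{i\in\mathbb Z\setminus\{0\}}\frac{m_i^2}{i^2}\Big)^{1/2},
\]
where the $m_i$ are independent copies of $b_1g_1$.
\item If the eigenvalues are the sorted values of $d$ independent uniform points in $[1,2]$, then $N^*=O_P(d^4\log^3d)$ and $d^6=O_P(d^2\rho_{\max}^2)$. So by Proposition \ref{ranking}, mean ranking needs at least order $d^6$ samples to reach a small constant failure probability.
\end{enumerate}
\end{coro}
\begin{proof}
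Suppose that $n$ indices have $\rho_k\ge\rho$. At $N=N^*$, Theorem \ref{main} gives $n\psi(\rho/\sqrt N)\le\Psi<1$. This first forces $N/\rho^2>n^2$, and then $N>n^2\rho^2\log(e+n^2)$. We may always take $n=d$ and $\rho=\sqrt{d-1}$. Also, at least half of the numbers $\log(\la_k/\la_{k+1})$ are at most twice their average. Since $\coth x\ge1/x$, we may take $n\ge(d-1)/2$ and $\rho=(d-1)/\log(\la_1/\la_d)$. This proves the first claim.

The two spectra in the second claim have $\rho_k\le3\sqrt d$ and $\rho_k\le Cd$ respectively. So Theorem \ref{main} gives upper bounds matching the first claim.

For the power law, $\coth x\le1+1/x$ gives $a_{kj}\le C_\alpha d/|k-j|$, while $\coth x\geq 1/x$ gives $\rho_k\ge c_\alpha k$. So $\rho_{\max}/\Gamma\to0$ and Theorem \ref{exact} applies. If $k/d\to x\in(0,1)$, then $\ell_k\sim2\log d$, and $w_{k,k+i}/d\to x/(\alpha i)$ for each fixed $i\ne0$. By dominated convergence $\E s_k/d\to\kappa x/\alpha$, and also $d^2\tau_k\to\sqrt{2/t}$. Both quantities are bounded uniformly in $k$, so
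\[
\Phi\to\frac1{\sqrt{\pi t}}\int_0^1\frac{\kappa x}\alpha\,dx=\frac{\kappa}{2\alpha\sqrt{\pi t}} .
\]

For uniform points, the smallest gap exceeds $x$ with probability $(1-(d-1)x)_+^d$. So it is $O_P(d^{-2})$, which gives the claim about $\rho_{\max}$, and it exceeds $d^{-3}$ with probability tending to one. On the latter event, writing $\delta_{kj}=|\la_k-\la_j|$,
\[
\rho_k\le4\sum_{j:\ d^{-3}<\delta_{kj}\le1/d}\delta_{kj}^{-1}+4\Big(\sum_{j:\ \delta_{kj}>1/d}\delta_{kj}^{-2}\Big)^{1/2}.
\]
With the points labeled before sorting, the right side has expectation $O(d\log d)$. Thus $\Gamma=O_P(d^2\log d)$. Now use $\Psi\le\Gamma\sqrt{\log(e+N)/N}$.
\end{proof}

\subsection{Distributions with a Single Symmetry}\label{unique}
One might suspect that the lower bound relies on the extra symmetries of a Gaussian. In fact it survives when every other candidate is far from being a symmetry.

Call a family of noise densities $(q_b)_{b\in\{0,1\}^d}$ \textbf{rigid} if it satisfies Assumption \ref{subg} with $L=2$, each $q_b$ is invariant under its matrix $D$, and every diagonal sign matrix other than $I$ and $D$ moves $q_b$ by at least $1/4$ in total variation. An orthogonal symmetry of the data commutes with the covariance and preserves the centered law. So under rigid noise, the orthogonal symmetry group is exactly $\{I,A\}$.

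\begin{thm}\label{rigid}
For all $d\ge9$, all $\la_1>\dots>\la_d>0$ and all $N\geq 1$,
\[
c\min\{1,\Psi\}\le\Err(N)\le\inf_{\hat A}\ \sup_{(q_b)\text{ rigid}}\Prob(\hat A\text{ fails})\le C\min\{1,\Psi\}.
\]
\end{thm}
\begin{proof}
The outer bounds follow from Corollary \ref{lowerorder} and Proposition \ref{upper}. For the middle one we use random signs on small cells, in the manner of Paninski \cite{Pan08}.

Given $b$, let $U=\{k:b_k=0\}$. Let $\mathcal T$ consist of the sets $T\subseteq\{1,\dots,d\}$ with $|T|\ge3$ and $|T\cap U|$ even. Cut $\R^d$ into $n|\mathcal T|$ centered spherical shells of equal Gaussian mass. Assign each $T$ to $n$ of the shells, and give each shell a sign. On a shell with set $T$ and sign $\pm$, put
\[
q_b(z)=\varphi(z)\Big(1\pm\prod_{j\in T}\operatorname{sign}z_j\Big),
\]
where $\varphi$ is the standard normal density. A monomial of degree at most two omits some coordinate in $T$, so it integrates to zero against the perturbation on each shell. Thus $q_b$ has the same mean, covariance and shell masses as $\varphi$. It is invariant under $D$, and $q_b\le2\varphi$ gives the tail bound with $L=2$.

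Negating a set $U'$ of coordinates moves $q_b$, in total variation, by the fraction of $T\in\mathcal T$ with $|T\cap U'|$ odd. There are at least $2^{d-1}$ sets meeting $U$ evenly. If $U'\notin\{\emptyset,U\}$, exactly half of them meet $U'$ oddly. So this fraction is at least $\frac12-(1+d+\binom d2)2^{1-d}\ge\frac14$, and the family is rigid.

Now choose the signs independently and uniformly. Given that the $z_i$ lie in $N$ specified distinct shells, their law averaged over the signs is the same as under $\varphi$. So the averaged model is within $N^2/n$ of the Gaussian one in total variation. For any estimator, some choice of signs then gives failure probability at least $\Err(N)-N^2/n$. Let $n\to\infty$.
\end{proof}

\subsection{Small Samples}
Finally, we can ask only that the estimate be correlated with $A$. For well-conditioned covariances, even this is impossible with $o(d^2)$ samples.

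\begin{prop}\label{weak}
With Gaussian noise, suppose that $d\to\infty$ and $N\log^2(\la_1/\la_d)=o(d^2)$. Then every estimator with values in the orthogonal matrices has $\E\|\hat A-A\|_F^2=(2+o(1))d$, as a random guess does.
\end{prop}
\begin{proof}
Fix $n\ge2$ and split the indices into consecutive blocks of size $n$, with fewer than $n$ left over. For a block $B$, let $A_B=\sum_{k\in B}(2b_k-1)v_kv_k^T$, and let $\delta_B$ be the logarithm of the ratio of its largest and smallest eigenvalues.

Raise all the variances in $B$ to the largest one, keeping the mean $\mu$ of the data unchanged. This costs at most $n\delta_B^2/4$ in Kullback--Leibler divergence per observation. By Pinsker's inequality, $\E\tr(\hat A^TA_B)$ changes by at most $n^{3/2}\delta_B\sqrt N$.

In the modified model, condition on $m$, on $\mu$ and on the $v_j$ with $j\notin B$. The data are then independent of $A_B$. Let $\mu_B$ be the projection of $\mu$ onto the span of the block. The matrix $A_B$ fixes $\mu_B$, and its conditional law is invariant under conjugation by orthogonal maps of this span which fix $\mu_B$. So its conditional mean fixes $\mu_B$ and is scalar on the orthogonal complement of $\mu_B$ in the span. This mean has nuclear norm at most $2+|\tr A_B|$, and $\E|\tr A_B|\le\sqrt n$. Summing over blocks,
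\[
\frac1d\,|\E\tr(\hat A^TA)|\le\frac nd+\frac{2+\sqrt n}n+\frac{n^{3/2}\sqrt N\log(\la_1/\la_d)}d .
\]
Let $d\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{remark}
In this regime the root mean square error per entry is about $\sqrt{2/d}$, which decreases with $d$ even though nothing is learned. For $N=10{,}000$ and $d=200,400$, the errors reported in \cite[Section 7.1.1]{Hag22} are $0.092$ and $0.068$, while $\sqrt{2/d}$ is $0.100$ and $0.071$. If those errors are per entry, this may explain why they fall with the dimension. Those data come from a different model, so the comparison is only suggestive.
\end{remark}

\section{Further Directions}
\subsection{Several Invariant Vectors}
The lower bound comes from fixed axes along which the mean happens to be small. With $r$ independent class means and a common covariance, all $r$ coordinates would have to be small together. For evenly spaced eigenvalues and fixed $r$, this suggests a sample complexity of order $d^{2+2/r}\log d$. We have proved only the case $r=1$.

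\subsection{Higher Moments}
Theorem \ref{rigid} shows that medians, skewness and kernel statistics cannot improve the rate uniformly over sub-Gaussian noise. They may still help a great deal for particular distributions, such as skewed mixtures. It would be useful to find a quantitative measure of non-Gaussianity which lowers the exponent.

\subsection{Partial Recovery}
For evenly spaced eigenvalues, no correlation with $A$ is possible with $o(d^2)$ samples, and getting every sign right takes order $d^4\log d$. Data augmentation may tolerate a few wrong signs, so the optimal error between these two scales is also of interest.

\end{document}
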